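\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\Area}{\operatorname{Area}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}

\title{The Manhattan Stackelberg Game in a square:\\ hardness, undecidability and aperiodicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
White places $n$ points in a square, Black replies with $n$ points, and each scores the area nearer to their own points in the Manhattan metric. We prove that it is strongly NP-complete to decide whether Black's optimal score against a given arrangement reaches a given value. White's problem is $\Sigma_2^p$-hard when some of White's points are already fixed. If White repeats a finite rational pattern $a\times a$ times, then Black's optimal share converges as $a\to\infty$. The limit can be computed to any accuracy, but it is undecidable whether it reaches a given rational value. There is also a pattern for which no reply that repeats with an integer multiple of White's period attains the limit. The results on Black's replies hold even when White's share is within any fixed $\alpha>0$ of the best possible.
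\end{abstract}

\bigskip

Knowing who wins the One-Round Voronoi Game tells us little about how much they can win. In the Stackelberg version each player wants as much area as possible, and we would like a method that finds their best play. We shall see that, for Manhattan distances, the obstacles to such a method are already present in a square with uniform demand.

The arena $\cP$ is a closed axis-parallel square. White places a set $W$ of $n$ points in $\cP$, and Black then places a set $B$ of $n$ further points. With $|\cdot|_1$ denoting the Manhattan norm, we write
\begin{gather*}
V^+(b)=\{z\in\cP : |z-b|_1<|z-w|_1\text{ for all }w\in W\},\\
\cB(W,B)=\Area\Big(\bigcup_{b\in B}V^+(b)\Big),\qquad
\cB^*(W)=\sup_{|B|=|W|}\cB(W,B)
\end{gather*}
for the cell of a single black point, Black's score, and Black's optimal score. A \emph{share} is a score divided by $\Area(\cP)$.

The inequalities defining $V^+(b)$ are strict, so $\cB(W,B)$ is lower semicontinuous in $B$ by Fatou's lemma. An upper bound on Black's score therefore need only be proved for a dense set of replies. In particular neutral zones may be ignored, and White's aim is to make $\cB^*(W)$ small. Black can take almost half of any white cell by playing next to its generator \citep[Lemma~9]{BFKK}, so $\cB^*(W)\ge\frac12\Area(\cP)$. We call $W$ \emph{$\alpha$-optimal} if $\cB^*(W)\le(\frac12+\alpha)\Area(\cP)$.

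The Voronoi game is due to \citet{Ahn} and its one-round form to \citet{Cheong}. The winner in a rectangle was determined by \citet{FM} for Euclidean distances and by \citet{BFKK} for Manhattan distances. In a square it is Black whenever $n\ge2$. \citet{ABKK} find Black's best single point in polynomial time for Manhattan distances. \citet{Byrne} gives that point explicitly when White plays a row or a grid, and gives Black's best arrangement against a row with an even number of points in a sufficiently tall arena. The best arrangement against a grid is left open there, because black cells then interfere with one another in two directions at once.

The hardness results known to us encode the instance in the market itself. \citet{FM} prove that Black's problem is NP-hard in a polygon with holes under the geodesic Euclidean metric, using narrow corridors that lead to pockets of area. \citet{DKP} and \citet{BKM} prove that the leader's problem in the Euclidean plane is $\Sigma_2^p$-hard when the input is a finite set of customers. Neither device is available in a uniform square. Our first two theorems show that White's points alone are enough. All input data are rational.

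\begin{Theorem}\label{thm:black}
Given a square arena $\cP$, an arrangement $W\subset\cP$ and a number $\tau$, it is strongly NP-complete to decide whether $\cB^*(W)\ge\tau$. Unless $\mathrm{P}=\mathrm{NP}$, Black's problem has no fully polynomial-time approximation scheme. For each fixed $\alpha>0$, both hardness statements hold for $\alpha$-optimal arrangements.
\end{Theorem}

\begin{Theorem}\label{thm:white}
Given a square arena $\cP$, a set $W\subset\cP$ of existing white points, an integer $k$ and a number $\tau$, it is $\Sigma_2^p$-hard to decide whether there is a set $Z\subset\cP$ of $k$ further points with $\cB^*(W\cup Z)<\tau$.
\end{Theorem}

We might still hope that a regular strategy always has a regular best response. A \emph{pattern} is a finite non-empty set $W_0$ of rational points in $[0,1)^2$. Its \emph{$a\times a$ repetition} is $W_a=W_0+\{0,\dots,a-1\}^2$, played in $\cP_a=[0,a]^2$. A square grid is the repetition of a one-point pattern. A \emph{periodic reply} is a set $B_0+r\ZZ^2$ with $r$ a positive integer and $|B_0|=r^2|W_0|$. Its share is the proportion of $[0,r]^2$ that it wins against $W_0+\ZZ^2$.

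\begin{Theorem}\label{thm:periodic}
\leavevmode
\begin{itemize}
\item[(i)] For every pattern the limit $\sigma(W_0)=\lim_{a\to\infty}\cB^*(W_a)/a^2$ exists, and an algorithm computes it from $W_0$ to any prescribed accuracy.
\item[(ii)] Given a pattern $W_0$ and a rational $\tau$, it is undecidable whether $\sigma(W_0)\ge\tau$.
\item[(iii)] There is a pattern $W_0$ against which every periodic reply has share strictly less than $\sigma(W_0)$.
\end{itemize}
For each fixed $\alpha>0$, parts (ii) and (iii) hold for patterns with $\sigma(W_0)\le\frac12+\alpha$.
\end{Theorem}

One construction serves all three theorems. In Section~\ref{sec:rows} we find that the area of a black cell between two diagonal rows of white points is constant over a two-dimensional set of positions. Black's points can therefore slide in two directions at no cost until their cells collide. Section~\ref{sec:formula} uses one direction for the variables of a formula and the other for its clauses. Section~\ref{sec:black} analyses Black's replies and proves Theorem~\ref{thm:black}. Theorems~\ref{thm:white} and~\ref{thm:periodic} follow in Sections~\ref{sec:white} and~\ref{sec:periodic}. Two general ideas are borrowed: storing a truth value in a tightly packed chain, as in \citet{FPT}, and using Wang tiles to force non-periodic optimisers, as in \citet{Radin}.

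\section{White plays two rows}\label{sec:rows}

The map $(x,y)\mapsto(x+y,x-y)$ doubles all areas and turns the Manhattan norm into $\|(x,y)\|=\max(|x|,|y|)$. Unless stated otherwise we work in the new coordinates and measure distances in this norm. Squares are axis-parallel in these coordinates, and the arena becomes a diamond. Until Section~\ref{sec:finite} there is no arena, and $W$ and $B$ are locally finite subsets of the plane.

Let $Q_b(z)$ be the closed square with centre $z$ that has $b$ on its boundary. Then $z\in V^+(b)$ if and only if $Q_b(z)$ contains no white point.

\subsection{The encroachment of $V^+(b)$ through a gap}

Let $b=(x_0,\beta)$ with $0<\beta<h$. Let $I^-$ and $I^+$ be open intervals containing $x_0$, of lengths $g^-,g^+\le h$. We call the endpoints of $I^-\times\{0\}$ and $I^+\times\{h\}$ the four \emph{posts} of $b$. The squares $Q_b(z)$ that contain none of these posts are the \emph{squares of $b$}, and $C(b)$ is the set of their centres. If White occupies the four posts then $V^+(b)\subseteq C(b)$. We write $t_+=\max(t,0)$.

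\begin{Lemma}\label{lem:area}
Every square of $b$ has side less than $h$. Either it lies in the strip $0<y<h$, or it meets exactly one of the lines $y=0$ and $y=h$ and its horizontal extent lies in the corresponding interval $I^\mp$. Moreover
\[
\Area(C(b))=\tfrac14\big(2h^2-\beta^2-(h-\beta)^2+(g^--\beta)_+^2+(g^+-h+\beta)_+^2\big).
\]
\end{Lemma}

\begin{proof}
A square that contains $b$ and meets $y=0$ contains $(x_0,0)$. It therefore avoids the two lower posts exactly when its horizontal extent lies in $I^-$. Its side is then less than $h$, so it misses $y=h$. The upper line is symmetric. This proves the first two claims, and we now measure each kind of square.

\emph{Squares inside the strip.} For $z=(x,y)$ with $y\le h/2$, the square $Q_b(z)$ lies in the strip exactly when $y>\beta/2$ and $|x-x_0|<y$. These centres have area $\int_{\beta/2}^{h/2}2y\,dy=(h^2-\beta^2)/4$. By symmetry those with $y\ge h/2$ have area $(h^2-(h-\beta)^2)/4$.

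\emph{Squares through a gap.} Take $I^-=(0,g)$. A square of $b$ that meets $y=0$ has side $t$ with $\beta\le t<g$, so we may assume $\beta<g$. Fix $t$. The centres of such squares with $b$ on their top edge form a segment of length
\[
\min(x_0,g-t)-\max(0,x_0-t)=\min(t,x_0)+\min(t,g-x_0)-t .
\]
Those with $b$ on their right edge exist when $t<x_0$, and those with $b$ on their left edge exist when $t<g-x_0$. Each of these two families gives a segment of length $t-\beta$. The total length is thus $f_{x_0}'(t)+f_{g-x_0}'(t)-t$ for almost all $t$, where $f_c(t)=(t-\beta)\min(t,c)$. All these centres lie at distance $t/2$ from $b$, so they sweep out an area
\[
\frac12\int_\beta^g\big(f_{x_0}'(t)+f_{g-x_0}'(t)-t\big)\,dt
=\frac12\Big((g-\beta)g-\frac{g^2-\beta^2}{2}\Big)=\frac{(g-\beta)^2}{4}.
\]
The upper gap is symmetric.
\end{proof}

Two cases matter. If $h=g^-=g^+=s$, as in the lattice $s\ZZ^2$, then $\Area(C(b))=s^2/2$. If $h=1$ and $g^\pm\le1-\eta$ with $0<\eta<\frac12$, then
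\begin{equation}\label{eq:plateau}
\Area(C(b))\le\lambda(\eta)-\tfrac14\operatorname{dist}\big(\beta,[\eta,1-\eta]\big)^2,
\qquad \lambda(\eta)=\tfrac12(1-\eta+\eta^2),
\end{equation}
with equality when $g^\pm=1-\eta$. This follows from the identity
\[
2-\beta^2-(1-\beta)^2+(1-\eta-\beta)^2+(\beta-\eta)^2=4\lambda(\eta).
\]

\subsection{Two points in one empty square}

A point lies at \emph{depth} at least $\kappa$ in an open square or interval if it lies inside it, at distance at least $\kappa$ from its boundary.

\begin{Lemma}\label{lem:crowd}
Let $O$ be an open square containing no post of $b$. Suppose that $b$ and a point $o\ne b$ both lie at depth at least $\kappa>0$ in $O$.
\begin{itemize}
\item[(a)] The set $\{z\in C(b):\|z-o\|\le\|z-b\|\}$ has area at least $\kappa^2/4$.
\item[(b)] If $o$ also has four posts, none of them in $O$, then $\Area(C(b)\cap C(o))\ge\kappa^2$.
\end{itemize}
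\end{Lemma}

\begin{proof}
(a) The points of depth at least $\kappa$ form a closed square. Shrink it homothetically towards $o$ until $b$ lies on its boundary. We obtain a square $Q_b(z_0)$ containing $o$, of radius $\rho$ say. By symmetry assume that $b$ is on its left edge. Let $z=z_0+(u,v)$ with $|v|\le u<\kappa/2$. Then $\|z-b\|=\rho+u\ge\|z-o\|$. The square $Q_b(z)$ lies within distance $2u<\kappa$ of $Q_b(z_0)$, and hence in $O$. These centres form a triangle of area $\kappa^2/4$.

(b) If $z$ is at distance less than $\kappa/2$ from the centre of $O$, then both $Q_b(z)$ and $Q_o(z)$ lie in $O$.
\end{proof}

\section{White plays a formula}\label{sec:formula}

A \emph{monotone formula} is a finite or countable set of non-empty clauses. Each clause is either \emph{positive} (a disjunction of variables) or \emph{negative} (a disjunction of negated variables). Fix integers $H\ge7$ and $L\ge1$, and put $X=4H+2$. A \emph{layout} of the formula draws each variable as a horizontal segment and each clause as a vertical segment, with integer endpoints, subject to three rules.
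\begin{itemize}
\item[(L1)] Every endpoint has abscissa divisible by $X$. A clause contains at most $H$ integer points, and a variable at most $L$.
\item[(L2)] Distinct variables are at distance at least $3$, and distinct clauses at distance at least $2$. Each endpoint of a clause is at distance at least $3$ from every variable.
\item[(L3)] A clause meets every variable that occurs in it. These meeting points are \emph{contacts}, positive or negative according to the clause. On each variable, all positive contacts lie to the left of all negative contacts.
\end{itemize}
A clause may also cross variables that do not occur in it.

The integer points on the segments are \emph{slots}, and $S$ is the set of slots. A slot on no variable is \emph{single}. A \emph{run} is either a single slot or the set of slots of one variable. By (L1) and (L2), distinct runs at the same height are at least $X$ apart, vertically adjacent slots lie on a common clause, and the slot above a contact is single.

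We use the constants
\[
\eta=\frac1{4H+1},\qquad \omega=1-\eta,\qquad \eps=\frac\eta8,\qquad \kappa=\frac{\eps}{8L},\qquad \lambda=\lambda(\eta).
\]
We also choose a rational $s>0$ such that
\[
\mu=\frac{s^2}{2}\quad\text{and}\quad\delta=\lambda-\mu\quad\text{satisfy}\quad 0<\delta\le\frac{\kappa^2}{4}.
\]
Then $\frac12<s<1$. For any $0<\delta_0\le\kappa^2/4$ we can arrange $\delta_0/2\le\delta\le\delta_0$ with $s$ a multiple of $1/\lceil2/\delta_0\rceil$.

\paragraph{Posts.} We call the lines $y=j+\frac12$, $j\in\ZZ$, \emph{rows}, and the region $|y-j|<\frac12$ \emph{strip $j$}. On each row we start with posts at the abscissae $i\pm\omega/2$, $i\in\ZZ$, and make two changes.
\begin{itemize}
\item[(R1)] On the row just above a contact $(c,j)$, replace the posts $i\pm\omega/2$ with $|i-c|\le2H$ by posts at $c+\theta+l\omega$, for integers $|l|\le2H+1$. Here $\theta=\eps$ for a positive contact and $\theta=-\eps$ for a negative one.
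\item[(R2)] For a clause with abscissa $c$, add posts at $c\pm\frac14$ on the row just below its bottom slot and on the row just above its top slot.
\end{itemize}
A \emph{gap} is the open interval between consecutive posts of a row, and a \emph{door} is a gap of length $\omega$. Since $(2H+1)\omega=2H+\omega/2$, the change (R1) moves the two outermost posts concerned by only $\eps<\eta$. By (L1) and (L2) different changes do not interfere. Hence every gap has length at most $\omega$.

If $0<|i-c|\le2H$, then $i-c-l\omega=\big((4H+1)(i-c)-4Hl\big)\eta$ is a non-zero multiple of $\eta$. Since $\eta>3\eps$, every interval $[i-2\eps,i+2\eps]$ with $i\in\ZZ$ lies in a door of every row, with two exceptions. Just above a contact, the post $c+\theta$ divides it between two doors. Just beyond the end of a clause, it lies in a gap of length $\frac12$.

\paragraph{Pegs.} Put a \emph{peg} at every integer point that is not a slot. Then move the pegs immediately to the left and right of each variable horizontally away from it by $2\eps$.

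\paragraph{White's arrangement.} The set $W$ consists of the posts and pegs at distance at most $5$ from $S$, together with the points of $s\ZZ^2$ at distance at least $2$ from $S$. A lattice point at distance at least $7$ from $S$ is \emph{free}.

\medskip

The free points offer Black an area $\mu$ for each point played. Each slot offers the slightly larger area $\lambda$. To collect all of these bonuses Black must fit a point at every slot, and we shall see that this is possible exactly when the formula is satisfiable.

\section{Black's optimal strategy: White plays a formula}\label{sec:black}

\subsection{Black's best point}

For a point $b$ inside a strip, with a gap directly below it and a gap directly above it, define $C(b)$ as in Section~\ref{sec:rows} using these gaps and $h=1$. Let $\beta(b)$ be the height of $b$ above the lower row.

Call $B$ \emph{generic} if none of its points lies on a row, has a coordinate in $s\ZZ$, has the abscissa of a post, or is a white point. Generic replies are dense. Assign each point $z$ won by Black to a nearest $b\in B$, breaking ties by the lexicographic order of $b-z$. This divides Black's territory into disjoint sets $V(b)\subseteq V^+(b)$. We call $b$ \emph{rich} if $\Area(V(b))>\mu$.

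\begin{Lemma}\label{lem:rich}
Let $B$ be generic. Then $\Area(V(b))\le\lambda$ for all $b\in B$. If $b$ is rich, and $o$ is another rich point or a white point, then the following hold.
\begin{itemize}
\item[(a)] The point $b$ is at distance less than $3$ from $S$, and $\kappa\le\beta(b)\le1-\kappa$.
\item[(b)] If the gap below $b$ has length at most $\frac12$ then $\beta(b)>\frac34$. If the gap above $b$ has length at most $\frac12$ then $\beta(b)<\frac14$.
\item[(c)] If $o$ is in the same strip as $b$, at distance at least $\kappa$ from both rows, then their abscissae differ by more than $1-2\kappa$.
\item[(d)] Suppose that $o$ is in an adjacent strip, and that both abscissae lie at depth at least $\kappa$ in one gap of the separating row. If that gap has length $g$, then their ordinates differ by more than $g-2\kappa$.
\end{itemize}
\end{Lemma}

\begin{proof}
If $b$ is at distance at least $3$ from $S$, then the four lattice points around it are white. Lemma~\ref{lem:area} gives $\Area(V^+(b))\le\mu$, so $b$ is not rich. Otherwise the four posts of $b$ are white, so $V(b)\subseteq C(b)$, and $\Area(C(b))\le\lambda$ by \eqref{eq:plateau}. Every rich point therefore satisfies
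\begin{equation}\label{eq:loss}
\Area(C(b))>\lambda-\frac{\kappa^2}{4}\qquad\text{and}\qquad \Area\big(C(b)\setminus V(b)\big)<\frac{\kappa^2}{4}.
\end{equation}
By \eqref{eq:plateau}, $\beta(b)$ is within $\kappa$ of $[\eta,1-\eta]$. Since $\eta\ge2\kappa$, this gives (a).

For (b), suppose that the lower gap has length at most $\frac12$ and that $\beta=\beta(b)\le\frac34$. As $\omega\ge\frac78$, Lemma~\ref{lem:area} gives
\[
\lambda-\Area(C(b))\ge\tfrac14\big((\omega-\beta)^2-(\tfrac12-\beta)_+^2\big)\ge\tfrac1{256},
\]
contrary to \eqref{eq:loss}. The other half of (b) is symmetric.

If (c) fails, let $O$ be the open unit square in the strip whose centre has the mean abscissa of $b$ and $o$. If (d) fails, let $O$ be the open square whose horizontal extent is the gap and whose centre has the mean ordinate of $b$ and $o$. In either case $O$ contains no post, and it contains $b$ and $o$ at depth at least $\kappa$. If $o$ is white, Lemma~\ref{lem:crowd}(a) contradicts \eqref{eq:loss}. If $o$ is rich, then $C(b)\cap C(o)$ is covered by $C(b)\setminus V(b)$ and $C(o)\setminus V(o)$. Its area is thus less than $\kappa^2/2$, contrary to Lemma~\ref{lem:crowd}(b).
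\end{proof}

In particular, for a generic set $B$ of $n$ points,
\begin{equation}\label{eq:count}
\cB(W,B)\le n\mu+\delta\cdot\#\{\text{rich points}\}.
\end{equation}

\subsection{Black's best arrangement}

We continue with a generic $B$. A rich point \emph{belongs} to a run if it lies in the strip of that run, between the two pegs that flank it. A run is \emph{full} if as many rich points belong to it as it has slots. In a full run we match points to slots from left to right. The \emph{offset} of a slot is then the abscissa of its point minus its own abscissa.

\begin{Lemma}\label{lem:runs}
Every rich point belongs to a run, and a run has no more rich points than slots. In a full run all offsets have absolute value less than $3\eps$, and less than $\eps/4$ if the run is a single slot. The offset of a slot exceeds $\xi-\eps/4$ whenever a slot to its left in the same full run has offset $\xi$.
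\end{Lemma}

\begin{proof}
A peg within distance $1$ of a rich point is white. By Lemma~\ref{lem:rich}(a) and (c), a rich point is therefore horizontally more than $1-2\kappa$ from every peg and every other rich point in its strip. Consecutive pegs with no slot between them are at most $1$ apart, so no rich point lies between them.

The pegs flanking a run of $l\le L$ slots are $l+1+2e$ apart, where $e=2\eps$ for a variable and $e=0$ for a single slot. To hold $l+1$ rich points they would have to be more than $(l+2)(1-2\kappa)\ge l+2-\eps$ apart, which they are not.

Now let the run be full. Give the left peg the offset $-e$ and the right peg the offset $e$. From each point or peg to the next on its right, the offset falls by less than $2\kappa$. The remaining claims follow since $2\kappa L=\eps/4$.
\end{proof}

\begin{Lemma}\label{lem:read}
Declare a variable true if its run is full and some positive contact on it has offset greater than $\eps/2$, and false otherwise. This assignment satisfies every clause whose slots all lie in full runs.
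\end{Lemma}

\begin{proof}
Let $b_1,\dots,b_l$, with $l\le H$, be the rich points matched to the slots of such a clause, from bottom to top. Let $c$ be the abscissa of the clause. By (R2) and Lemma~\ref{lem:rich}(b), we have $\beta(b_1)>\frac34$ and $\beta(b_l)<\frac14$.

Suppose that the clause is positive and that all its contacts have offset at most $\eps/2$. By Lemma~\ref{lem:runs}, the abscissae of $b_i$ and $b_{i+1}$ then lie at depth at least $\kappa$ in a common door. If the slot of $b_i$ is not a contact, this door is $(c-\omega/2,c+\omega/2)$. If it is a contact, then the slot of $b_{i+1}$ is single and the door is $(c+\eps-\omega,c+\eps)$. Lemma~\ref{lem:rich}(d) gives
\[
\beta(b_{i+1})>\beta(b_i)-\eta-2\kappa\ge\beta(b_i)-2\eta .
\]
Hence $\beta(b_l)>\frac34-2\eta H>\frac14$, a contradiction. So some contact has offset greater than $\eps/2$, and its variable is true.

If the clause is negative, the mirror argument gives a contact with offset less than $-\eps/2$. By (L3) and Lemma~\ref{lem:runs}, every positive contact on the same variable has offset less than $-\eps/4$. That variable is false.
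\end{proof}

For the converse, fix a truth assignment. In each clause choose a \emph{break}. This is either a contact whose variable satisfies the clause, or one of the two end slots, which is then left \emph{vacant}. Call the non-vacant slots of the clause \emph{raised} if they lie at or below the break, and \emph{lowered} if they lie above it. No top slot is raised and no bottom slot is lowered. For each non-vacant slot $(i,j)$ Black plays $(i+\xi,j+\zeta)$, where
\begin{equation}\label{eq:play}
\xi=\begin{cases}2\eps&\text{on a true variable,}\\-2\eps&\text{on a false variable,}\\0&\text{at a single slot,}\end{cases}
\qquad
\zeta=\begin{cases}\frac12-\eta&\text{at a raised slot,}\\ \eta-\frac12&\text{at a lowered slot,}\\0&\text{at a slot on no clause.}\end{cases}
\end{equation}

\begin{Lemma}\label{lem:write}
Each point $b$ given by \eqref{eq:play} has $V^+(b)=C(b)$ and $\Area(C(b))=\lambda$. These cells are pairwise disjoint.
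\end{Lemma}

\begin{proof}
We have $\beta(b)\in\{\eta,\frac12,1-\eta\}$. The gaps above and below $b$ are doors, except for a gap just beyond the end of a clause. In that case $b$ is at distance $\omega$ from the row concerned, so the corresponding term in Lemma~\ref{lem:area} is zero, as it would be for a door. Thus $\Area(C(b))=\lambda$.

It now suffices to show that no square of $b$ contains a white point or another of Black's points. This gives disjointness too: a point $z\in C(b)\cap C(b')$ with $\|z-b'\|\le\|z-b\|$ would have $b'\in Q_b(z)$.

A square of $b$ meets a row only within a gap, so it contains no post. It lies within distance $\frac32$ of $S$, so it contains none of the lattice points retained in $W$. Suppose that it contains a peg or another black point $o$. Points of these kinds in the strip of $b$ are horizontally at least $1$ from $b$. Hence $b$ and $o$ lie in adjacent strips, their abscissae lie in a common gap of the separating row, and their ordinates differ by less than $\omega$.

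The last condition forces the lower point to be raised or the upper point to be lowered. In either case that point comes from a clause, with abscissa $c$ say, which continues across the separating row. The common gap lies within $\omega+\eps<1-2\eps$ of $c$. So the other point is the black point of the next slot of the same clause. Two raised points, or two lowered points, have ordinates differing by $1$. The lower slot must therefore be the break, and it is a contact whose variable satisfies the clause. For a positive clause the two abscissae are then $c+2\eps$ and $c$, and the post $c+\eps$ separates them. For a negative clause they are $c-2\eps$ and $c$, and the post $c-\eps$ separates them. Either way they are not in a common gap, a contradiction.
\end{proof}

\begin{Lemma}\label{lem:free}
Let $w$ be a free lattice point. Divide the square of side $s$ centred at $w$ into two halves of area $\mu$ by its diagonal of slope $-1$. As $\gamma\downarrow0$, each of the points $w\pm(\gamma,\gamma)$ wins all but a vanishing part of the half containing it. The halves of all free points have disjoint interiors and are disjoint from the cells in Lemma~\ref{lem:write}.
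\end{Lemma}

\begin{proof}
Posts and pegs in $W$ are at distance at least $2$ from $w$, so $w$ is a nearest white point throughout its square. Let $z=w+(u,v)$ with $u+v>0$ and $|u|\ne|v|$. Whichever of $u,v$ has the larger absolute value is positive, so $\|z-w-(\gamma,\gamma)\|=\|z-w\|-\gamma$ for small $\gamma$. The other half is symmetric. Finally, the cells in Lemma~\ref{lem:write} lie within distance $1$ of $S$.
\end{proof}

\subsection{A finite formula in a square arena}\label{sec:finite}

We first deal with membership in NP. As in \citet{ABKK} for one point, we partition Black's choices into regions on which the diagram keeps its structure. This lemma uses the original coordinates.

\begin{Lemma}\label{lem:np}
Let a square $\cP$, a finite set $W$ and a number $\tau$ be given by rational data, and let $l$ be given in unary. Deciding whether the supremum of the area of $\cP$ won by $l$ black points in $\cP$ is at least $\tau$ is in NP.
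\end{Lemma}

\begin{proof}
Regard $B$ as a point of $\cP^l$. Allowing coincident points does not change the supremum. Draw the sides of $\cP$ and the horizontal and vertical lines through all black and white points. For each black point $b$, white point $w$ and choice of signs, consider also the equation
\[
\pm(x-b_1)\pm(y-b_2)=\pm(x-w_1)\pm(y-w_2).
\]
Either it defines a line of fixed direction whose position is affine in $B$, or it is an affine condition on $B$ alone. Draw the lines and record the affine conditions. Record also the affine functions of $B$ whose signs give the order of any two parallel lines, and the position of any intersection of two lines relative to a third.

We have recorded polynomially many functions. Fixing their signs defines a rational polyhedral region of $\cP^l$, possibly with some strict inequalities. On this region the subdivision of $\cP$ has a fixed structure, Black wins a fixed set of faces, and all vertices are affine in $B$. Black's score is thus a quadratic polynomial $q$, computable in polynomial time from any rational point of the region. Its supremum is the maximum of $q$ over the closure of the region.

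By \citet{Vavasis}, if a rational quadratic polynomial reaches $\tau$ on a rational polytope, then it does so at a rational point of polynomial size. Such a point of the closure, together with a point of polynomial size in the region itself, is a certificate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:black}]
Membership in NP is Lemma~\ref{lem:np}. For hardness we reduce from satisfiability. We make a formula monotone by \emph{doubling} it: for each variable $v$, replace $\neg v$ by a new variable $\bar v$ and add the clauses $v\vee\bar v$ and $\neg v\vee\neg\bar v$.

Let the monotone formula have $N$ variables and $M$ clauses, with the positive clauses listed first. Put $H=8N+9$ and $L=(M+1)X+1$. Draw variable $i$ from $(0,8i)$ to $((M+1)X,8i)$, and clause $l$ from $(lX,0)$ to $(lX,8N+8)$. This is a layout. Build $W$ from it, with $\delta$ and $1/(\text{denominator of }s)$ bounded below by an inverse polynomial. Let $m=|S|$.

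Take the arena $\cP=\{|x|+|y|\le Rs\}$, which is a square in the original coordinates. The integer $R$ is chosen so large that $\cP$ contains every point within distance $8$ of $S$. White plays the $n$ points of $W\cap\cP$.

Every $z\in\cP$ has a nearest point of $W$ that lies in $\cP$. If $z$ is within distance $7$ of $S$, this holds because every point of the plane is within $\frac12$ of $W$. Otherwise, round each coordinate of $z$ to the nearest multiple of $s$, with ties towards zero. The result $(is,js)$ is a nearest white point, and $|i|+|j|<R+1$, so it lies in $\cP$. Black's cells in the arena are therefore the cells in the plane intersected with $\cP$, and \eqref{eq:count} applies.

We have $n=2R^2+O(R+m)$. All but $O(R+m)$ of White's points are free and have their square inside $\cP$. For any fixed $0<\alpha'<\frac12$, a polynomially large $R$ ensures that $n\ge m$ and that these points number at least $(1-\alpha')n$. Set
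\[
\tau=n\mu+m\delta .
\]

If the formula is satisfiable, choose every break at a contact. Black plays the $m$ points of Lemma~\ref{lem:write} and takes $n-m$ of the halves in Lemma~\ref{lem:free}. Hence $\cB^*\ge\tau$. If the formula is unsatisfiable, Lemma~\ref{lem:read} shows that every generic reply leaves some run not full. By Lemma~\ref{lem:runs} and \eqref{eq:count}, $\cB^*\le\tau-\delta$.

All numbers involved are polynomially bounded and have a polynomially bounded common denominator, so the problem is strongly NP-hard. Since $\delta/\tau$ is at least an inverse polynomial, a fully polynomial-time approximation scheme would distinguish the two cases. Finally, Black's share is at most
\begin{equation}\label{eq:share}
\frac{n\lambda}{(1-\alpha')n\cdot2\mu}=\frac{1+\delta/\mu}{2(1-\alpha')},
\end{equation}
which is at most $\frac12+\alpha$ once $\alpha'$ and $\delta$ are small enough in terms of $\alpha$.
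\end{proof}

\section{White's optimal strategy: adding $k$ points}\label{sec:white}

Let $\varphi$ be a formula in conjunctive normal form with distinguished variables $u_1,\dots,u_k$. It is $\Sigma_2^p$-complete to decide whether some values of $u_1,\dots,u_k$ make $\varphi$ unsatisfiable \citep{Stockmeyer,Wrathall}. We shall create $k$ positions so valuable to Black that White must spend one point on spoiling each. In doing so White can also delete one clause from a pair.

\paragraph{The arrangement.} Double $\varphi$ and add the $2k$ unit clauses $(u_i)$ and $(\bar u_i)$. Deleting one unit clause from each pair amounts to fixing the values of the $u_i$.

Lay out the doubled formula as in the proof of Theorem~\ref{thm:black}, but with $k$ extra columns $c_i=iX$ in front of its clauses. Number the variables so that $u_i$ and $\bar u_i$ have heights $j_i-4$ and $j_i+4$, where $j_i=16i-4$. Draw $(u_i)$ from $(c_i,j_i-8)$ to $(c_i,j_i-1)$, and $(\bar u_i)$ from $(c_i,j_i+1)$ to $(c_i,j_i+8)$. This is again a layout. Let $m$ be its number of slots, and take $\delta$ with $\kappa^2/(32m)\le\delta\le\kappa^2/(16m)$.

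Call $a_i=(c_i+1,j_i)$ the $i$th \emph{lure}. Remove the peg at $a_i$. Widen the doors directly above and below it symmetrically to length $\omega'=1-\eta'$, where $\eta'=\eta-\kappa^2/4$. With $\lambda'=\lambda(\eta')$ we have
\[
\lambda'-\lambda=\tfrac12(\eta-\eta')(1-\eta-\eta')\in\big[\kappa^2/16,\ \kappa^2/8\big],
\]
and so
\begin{equation}\label{eq:lure}
m\delta<\lambda'-\mu\le\kappa^2/4 .
\end{equation}

Restrict the arrangement to a large arena as before, and let $n$ be the number of existing white points plus $k$. Any $k$ new points disturb the squares of only $O(k)$ free points. For a polynomially large $R$, at least $n$ of the halves in Lemma~\ref{lem:free} therefore remain available to Black. Set
\[
\tau=n\mu+(m-k)\delta .
\]
Theorem~\ref{thm:white} follows from the next two lemmas.

\begin{Lemma}
If some values of $u_1,\dots,u_k$ make $\varphi$ unsatisfiable, then White can add $k$ points so that $\cB^*\le\tau-\delta$.
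\end{Lemma}

\begin{proof}
White plays $z_i=(c_i+\frac34,j_i+\frac34)$ if $u_i$ is to be true, and $z_i=(c_i+\frac34,j_i-\frac34)$ otherwise. Let $B$ be generic.

All gaps now have length at most $\omega'$. By \eqref{eq:lure} and $\eta'\ge2\kappa$, the proof of Lemma~\ref{lem:rich} applies with $\lambda',\eta',\omega'$ in place of $\lambda,\eta,\omega$. Its conclusions (a)--(d) are unchanged. Lemmas~\ref{lem:runs} and~\ref{lem:read} use only these conclusions and doors that we have not altered. They therefore still hold, except that a rich point might now lie between the two pegs flanking a lure.

Suppose that $u_i$ is to be true; the other case is symmetric. A rich point between the pegs flanking $a_i$ has abscissa within $2\kappa$ of $c_i+1$, by Lemma~\ref{lem:rich}(c). Apply Lemma~\ref{lem:rich}(d) to it twice, with $z_i$ above and with the peg $(c_i+1,j_i-1)$ below. We obtain $\frac74>2\omega'-4\kappa$, which is false. So there is no such point. A rich point belonging to the bottom slot $(c_i,j_i+1)$ of $(\bar u_i)$ would be horizontally within $\frac34+2\kappa$ of $z_i$. This contradicts Lemma~\ref{lem:rich}(c), so that slot has no rich point either.

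No rich point lies directly above or below a widened door in an adjacent strip, since it would be between the pegs of a lure or horizontally within $\frac12$ of a peg $(c_i+1,j_i\pm1)$. Every rich point thus wins at most $\lambda$, and \eqref{eq:count} holds.

There are at most $m-k$ rich points. If there were exactly $m-k$, then all runs other than the $k$ spoiled end slots would be full. Lemma~\ref{lem:read} would then satisfy the doubled formula together with the unit clauses expressing White's chosen values. This is impossible, so Black scores at most $\tau-\delta$.
\end{proof}

\begin{Lemma}
If $\varphi$ is satisfiable for all values of $u_1,\dots,u_k$, then $\cB^*\ge\tau$ for every set $Z$ of $k$ points that White adds.
\end{Lemma}

\begin{proof}
By Lemma~\ref{lem:area}, $\Area(C(a_i))=\lambda'$, and the squares of $a_i$ lie in the open cross
\[
F_i=a_i+\Big(\big(-1,1\big)\times\big(-\tfrac12,\tfrac12\big)\ \cup\ \big(-\tfrac{\omega'}2,\tfrac{\omega'}2\big)\times\big(-1,1\big)\Big).
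\]
These crosses are disjoint and contain no existing white point. If some $F_i$ misses $Z$, then Black plays $a_i$ and takes $n-1$ halves. By \eqref{eq:lure} this gives $\cB^*\ge n\mu+(\lambda'-\mu)>\tau$.

Otherwise each $F_i$ contains exactly one point $z_i$ of $Z$, and $Z$ has no other points. If $z_i$ lies above the line $y=j_i$, leave the bottom slot of $(\bar u_i)$ vacant. If not, leave the top slot of $(u_i)$ vacant. The clauses without a vacant slot are simultaneously satisfiable, so their breaks can be chosen at contacts. Then \eqref{eq:play} gives $m-k$ points. The lures do not alter their gaps, so Lemma~\ref{lem:write} applies to them before $Z$ is added.

We check that none of their squares contains $z_i$. Squares have side less than $1$, so only the slots $(c_i,j_i\pm1)$ and $(c_i,j_i\pm2)$ could matter. Consider the two upper slots. A square of the point at slot $(c_i,j_i+2)$ either lies in strip $j_i+2$, or lies above $y=j_i+\frac12$ and horizontally within $\omega/2$ of $c_i$. In both cases it misses $F_i$. If the slot $(c_i,j_i+1)$ is occupied, then $z_i$ has ordinate at most $j_i$. That slot is raised and its lower gap has length $\frac12<\omega$, so all its squares lie above $y=j_i+\frac12$. The two lower slots are symmetric.

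These $m-k$ points thus win an area $(m-k)\lambda$. Black's remaining points take halves, and $\cB^*\ge\tau$.
\end{proof}

\section{Black's optimal strategy: White plays an $a\times a$ repetition}\label{sec:periodic}

\subsection{Black's limiting share}

\begin{proof}[Proof of Theorem~\ref{thm:periodic}(i)]
We use the original coordinates. Let $W=W_0+\ZZ^2$ and $\nu=|W_0|$. Every point of the plane is within Manhattan distance $1$ of $W$, so against $W$ a black point wins only points within distance $1$ of itself. Let $G_r(l)$ be the supremum of the area of $\cP_r$ won against $W$ by $l$ points. These points may be taken in $\cP_r$, because projecting a point onto $\cP_r$ moves it no further from any point of $\cP_r$. The nearest points of $W$ and of $W_a$ agree at distance more than $1$ from the boundary of $\cP_a$. Hence
\[
0\le\cB^*(W_a)-G_a(\nu a^2)\le4a .
\]

Playing just to the left and right of every relevant white point shows that $G_r(l)=r^2$ for $l\ge l_r=2\nu(r+3)^2$. Let $\widehat G_r$ be the maximum of $\sum_l\pi_lG_r(l)$ over probability distributions $\pi$ on $\{0,\dots,l_r\}$ with mean at most $\nu r^2$.

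Fix $r$ and cut $\cP_a$ into $\lfloor a/r\rfloor^2$ squares of side $r$, leaving a remainder of area at most $2ra$. For an optimal $\pi$, Black can play $l$ points almost optimally in a proportion $\pi_l-o(1)$ of these squares. Conversely, if a reply has $l$ points in the interior of one of the squares, then it wins at most $G_r(\min(l,l_r))+4r$ of that square. The mean of $l$ over the squares is at most $\nu r^2+o(1)$, and the maximum defining $\widehat G_r$ is continuous in the bound on the mean. Therefore
\[
\frac{\widehat G_r}{r^2}\le\liminf_{a\to\infty}\frac{\cB^*(W_a)}{a^2}\le\limsup_{a\to\infty}\frac{\cB^*(W_a)}{a^2}\le\frac{\widehat G_r}{r^2}+\frac4r .
\]
Since $r$ is arbitrary, the limit exists. Each $G_r(l)$ can be approximated by bisection using Lemma~\ref{lem:np}, and $\widehat G_r$ is then approximated by a finite linear program.
\end{proof}

\subsection{Black's best arrangement}

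A \emph{Wang tile} is a unit square with coloured edges. A finite set of such tiles \emph{tiles the plane} if one can be placed, unrotated, at every site of $\ZZ^2$ so that abutting edges match. \citet{Berger} proved that it is undecidable whether a given set tiles the plane. He also constructed a set that tiles the plane but has no tiling invariant under two independent translations.

\paragraph{The formula.} Given tiles $1,\dots,N$, take a variable $v_t(p,q)$ for each tile $t$ and site $(p,q)\in\ZZ^2$. Each site has the same list of $M$ clauses. The first is $\bigvee_tv_t(p,q)$. The others are $\neg v_t(p,q)\vee\neg v_{t'}(p+1,q)$ for each horizontally mismatched pair of tiles, and $\neg v_t(p,q)\vee\neg v_{t'}(p,q+1)$ for each vertically mismatched pair. A tiling gives a satisfying assignment. Conversely, a satisfying assignment gives a tiling if we place the least true tile at each site.

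\paragraph{The layout.} We return to the coordinates of Section~\ref{sec:rows}. Let $K\ge3$ be a large integer, and put
\[
U=4N+1,\qquad U'=3M+1,\qquad H=2KU+1,\qquad L=3XU'+1 .
\]
Draw the variable $v_t(p,q)$ as
\[
XU'(p-2)\le x\le XU'(p+1),\qquad y=K\big(Uq+N(p\bmod4)+t\big).
\]
Draw clause $l$ of site $(p,q)$ as
\[
x=X\big(U'p_l+M(q\bmod3)+l\big),\qquad KUq\le y\le KU(q+2),
\]
where $p_1=p-2$ and $p_l=p$ for $l\ge2$.

Rule (L1) is immediate. For (L2), the height of a variable determines $t$, $q$ and $p\bmod4$, so distinct variables at one height are at least $XU'$ apart. The abscissa of a clause determines $l$, $p$ and $q\bmod3$, so distinct clauses in one column are at least $KU$ apart. All heights of variables are multiples of $K$ but not of $KU$, whereas clauses end at multiples of $KU$. For (L3), the variable $v_t(p,q)$ meets its positive clause where $p-2<x/(XU')<p-1$. Its negative clauses belong to the sites $(p,q)$, $(p-1,q)$ and $(p,q-1)$, and it meets them where $p-1<x/(XU')<p+1$.

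\paragraph{The pattern.} The site shifts $(4,0)$ and $(0,3)$ translate the layout by $(4XU',0)$ and $(0,3KU)$. Let $T$ be a common integer multiple of $4XU'$, $3KU$ and the numerator of $s$. The arrangement $W$ of Section~\ref{sec:formula} is then invariant under $T\ZZ^2$, and in particular under $(T,T)$ and $(T,-T)$. In the original coordinates, scaled by $1/T$, it therefore has the form $W_0+\ZZ^2$. The pattern $W_0$ is computable from the tiles.

Let $n_T$ and $m_T$ be the numbers of white points and of slots in $[0,T)^2$, and set
\[
\tau=\frac{n_T\mu+m_T\delta}{T^2}.
\]
Slots lie on the lines $y\in K\ZZ$ and $x\in X\ZZ$, with $X\ge K$, so $m_T\le2T^2/K$. The number of posts, pegs and lattice points within distance $7$ of any one slot is bounded by an absolute constant. For large $K$ we thus have $n_T>m_T$, and all but a proportion $O(1/K)$ of White's points are free. As in \eqref{eq:share}, we obtain $\tau\le\frac12+\alpha$ by taking $K$ large and $\delta$ small.

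\begin{proof}[Proof of Theorem~\ref{thm:periodic}(ii)]
In the present coordinates $\cP_a$ is a diamond of area $A=2a^2T^2$. It contains $n_TA/T^2$ points of $W_a$ and $m_TA/T^2+O(a)$ slots, where the constant may depend on the pattern. A reply's score in $\cP_a$ against $W_a$ differs by $O(a)$ from the area it wins in the plane against $W$. Runs have bounded length, so Lemma~\ref{lem:runs} and \eqref{eq:count} give $\cB^*(W_a)\le\tau A+O(a)$.

Suppose that the tiles tile the plane. Black plays those points of Lemma~\ref{lem:write} whose cells lie in the arena, and takes halves with all remaining points. This gives $\cB^*(W_a)\ge\tau A-O(a)$. Hence $\sigma(W_0)=\tau$.

Suppose that they do not. By compactness some finite set of clauses is unsatisfiable. Let $E$ be the finite set of runs that meet these clauses, and choose a multiple $T'$ of $T$ such that the translates of $E$ by $T'\ZZ^2$ are disjoint. These translations are symmetries of the formula. By Lemma~\ref{lem:read}, for every generic reply each translate of $E$ contains a run that is not full. There are thus at most $m_TA/T^2-A/T'^2+O(a)$ rich points, and
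\[
\sigma(W_0)\le\tau-\frac{\delta}{T'^2}<\tau .
\]
So $\sigma(W_0)\ge\tau$ exactly when the tiles tile the plane, which is undecidable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:periodic}(iii)]
Use Berger's aperiodic set of tiles, so that $\sigma(W_0)=\tau$. In the present coordinates a periodic reply $B$ has the same density as $W$ and is invariant under a sublattice $\Gamma$ of finite index in $T\ZZ^2$. Let $D$ be the area of a fundamental domain of $\Gamma$.

First let $B$ be generic. The sets $V(b)$, the rich points and the assignment in Lemma~\ref{lem:read} all respect translation by $\Gamma$. If every run were full, that assignment would give a tiling invariant under two independent translations. So some run is not full, and modulo $\Gamma$ there are fewer rich points than slots. Summing $\Area(V(b))$ over one period as in \eqref{eq:count}, the share of $B$ is at most $\tau-\delta/D$. By lower semicontinuity the same bound holds for every reply with this period.
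\end{proof}

\bigskip

Regularity on White's part is thus no guarantee that Black's optimal share can be compared exactly with a given value, or that a regular reply attains it. The patterns used here are large, and the results do not exclude explicit solutions for particular patterns such as grids. Theorem~\ref{thm:white} relies on White's existing points and says nothing about White's problem in an empty square. Our proofs also do not cover Euclidean distances, since they rest on the exactly flat range of positions in \eqref{eq:plateau}.

\end{document}
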